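# TRADING NEGATION FOR APPROXIMATION IN ABDUCTION WITH PENALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Negation is known not to raise the complexity of computing an optimal solution in abduction with penalization. In this paper we determine its effect when a solution within a factor $r$ of the optimum suffices.

Call a propositional problem *definite* if negation occurs neither in its program nor in its observations, and let $\beta(r)=1+(r-1)^{r-1}/r^r$. We prove that $r$-approximating definite problems with $n$ hypotheses of unit penalty is equivalent, under randomized polynomial-time reductions, to exactly solving problems with stratified negation and $n\log_2\beta(r)\pm O(\log n)$ hypotheses. The ratio $r$ may depend on $n$.

Two tight lower bounds follow. Under the randomized Strong Exponential Time Hypothesis, $\beta(r)$ is the optimal base of the running time for every fixed $r$, whereas a single negation raises the base to 2. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm achieves ratio $o(n/\log n)$ on definite problems, although every constant multiple of $n/\log n$ is achievable.

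## 1 Introduction

Abduction looks for hypotheses which, added to a theory, account for some observations. When each hypothesis carries a penalty, the preferred explanations are those of least total penalty. Eiter and Gottlob [8] analyzed this criterion for classical theories. Ianni, Leone, Perri and Scarcello [13] carried it over to logic programs and found that "negation comes for free": relevance and necessity of a hypothesis are $\Delta_2^P$-complete with or without negation. Likewise, computing an optimal solution is $\mathrm{FP}^{\mathrm{NP}}$-complete in both cases [17].

In view of this hardness, one may settle for an explanation that costs at most $r$ times the optimum. Here the absence of negation helps. For instance, consider the program

$$alarm\leftarrow smoke \qquad\qquad alarm\leftarrow blackout,\ low\_battery$$

and suppose that we observe $alarm$. Every superset of an explanation is an explanation, so by testing one large set of hypotheses we test all its subsets at once. If we also observe $\neg smoke$, this is no longer true.

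Esmer, Kulik, Marx, Neuen and Sharma [9] determined what such tests can achieve. For an upward-closed family of subsets of an $n$-element set, and a fixed $r$, an $r$-approximation of a smallest member can be found with about $\beta(r)^n$ membership tests, where

$$\beta(r)=1+\frac{(r-1)^{r-1}}{r^r}.$$

They also showed that this many tests are needed if the family is available only through an oracle. (The same function appeared earlier in advice complexity [3].) An abductive system, however, can read its program, and the oracle bound does not apply to it.

For programs given as input, the problem contains Minimum Monotone Satisfying Assignment for circuits [1], and the published lower bounds are much weaker. Ratios $2^{(\log n)^{1-o(1)}}$ are NP-hard [7], and ratios $n^{1/2-\varepsilon}$ are hard under a conjecture on planted dense subgraphs [4]. Marx [15] excluded fixed-parameter approximation for every ratio depending only on the optimum, unless $\mathrm{FPT}=\mathrm{W[P]}$. Circuits of bounded depth are studied in [5, 12]. To our knowledge, the optimal base of the running time was known only for $r=1$, through the lower bound for Hitting Set under the Strong Exponential Time Hypothesis (SETH) [6].

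In this paper we characterize the complexity of approximation for every ratio. With unit penalties and no negation, $r$-approximation over $n$ hypotheses is equivalent to *exact* abduction with stratified negation over $n\log_2\beta(r)\pm O(\log n)$ hypotheses (Theorem 5.1). The reductions are randomized and run in polynomial time. The equivalence needs no complexity assumption.

Assuming randomized SETH, we obtain the following optimal running times, up to polynomial factors and a factor $1\pm\varepsilon$ in the exponent. The lower bounds hold for unit penalties and the upper bounds for arbitrary ones. In the last column, $r(n)$ is nondecreasing and polynomial-time computable.

| | $r=1$ | $r=2$ | fixed $r$ | $r\to\infty$, $r=o(n/\log n)$ |
|---|---|---|---|---|
| No negation | $2^n$ | $1.25^n$ | $\beta(r)^n$ | $e^{n/(er)}$ |
| Stratified negation, or negative observations | $2^n$ | $2^n$ | $2^n$ | $2^n$ |

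Thus, under this assumption, negation is free at $r=1$ and at no larger fixed ratio. Under the randomized Exponential Time Hypothesis (ETH), we also locate the threshold of polynomial-time approximability without negation at $n/\log n$ (Theorem 5.4).

The construction draws on several earlier ideas. Umans [18] encoded witnesses by sets so that a small set contains few encodings, for a variant of Minimum Monotone Satisfying Assignment. Our encoding is a random tree code, as in sequential decoding [19]. It is decoded through short lists of partial candidates, as is done in group testing [16]. To separate the candidates we take a conjunction over hash functions of a disjunction over hash values, a device of Marx [15]. What we add is a decoder that has polynomial size and uses no negation, for a code that meets the counting bound. The upper bounds adapt the methods of [9, 10].

## 2 Preliminaries on Logic Programming

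### 2.1 Syntax

A *rule* has the form $a\leftarrow b_1,\dots,b_i,\neg b_{i+1},\dots,\neg b_j$, where $a,b_1,\dots,b_j$ are atoms. A *program* is a finite set of rules. Except in Section 6, all programs are propositional.

A program is *positive* if $\neg$ does not occur in it. It is *stratified* if no cycle of dependencies between its atoms passes through a negation, and *nonrecursive* if there is no cycle at all.

### 2.2 Stable model semantics

We use the stable model semantics [11]. A stratified program has exactly one stable model, which is computable in polynomial time. For a positive program this is the least model, and it can only grow when facts are added.

A Boolean circuit with binary gates translates into a nonrecursive program with one atom per gate. An AND gate gives $a\leftarrow b,c$, an OR gate gives $a\leftarrow b$ and $a\leftarrow c$, and a NOT gate gives $a\leftarrow\neg b$. A *monotone* circuit, which has only AND gates, OR gates and constants, yields a positive program.

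## 3 A Model of Approximate Abduction

We follow [13, 17], with the sum as cost function. Logarithms written $\log$ are to base 2.

**Definition 3.1** A *problem of abduction with penalization* (PAP) is a tuple $\mathcal P=\langle H,LP,O,\gamma\rangle$. Here $H$ is a set of atoms (*hypotheses*), $LP$ is a program, $O$ is a set of literals (*observations*), and $\gamma$ assigns a positive rational *penalty* to each hypothesis. The length of the encoding of $\mathcal P$ is denoted by $|\mathcal P|$.

A set $S\subseteq H$ is *admissible* if $O$ is true in some stable model of $LP\cup S$. The problem is *consistent* if it has an admissible set. Let $\gamma(S)=\sum_{h\in S}\gamma(h)$, and let $opt(\mathcal P)$ be the minimum of $\gamma(S)$ over admissible sets. An admissible $S$ is an *$r$-approximate solution* if $\gamma(S)\le r\cdot opt(\mathcal P)$, and is *optimal* if this holds with $r=1$.

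We call $\mathcal P$ *stratified* if $LP$ is stratified, *definite* if $LP$ is positive and $O$ consists of atoms, and *unit* if all penalties are 1. ∎

In a definite PAP, supersets of admissible sets are admissible. Approximation algorithms are required to work only on consistent problems.

A random $m$-subset of an $n$-set contains a given $k$-subset with probability $1/Q(n,k,m)$, where

$$Q(n,k,m)=\binom nk\Big/\binom mk .$$

**Definition 3.2** For $n\ge1$, $r\ge1$ and $0\le k\le n$, put $m_k=\min\{n,\lfloor rk\rfloor\}$ and $Q_k=Q(n,k,m_k)$. Define

$$\ell(n,r)=\Big\lfloor\log\max_{0\le k\le n}Q_k\Big\rfloor .$$

Further, put $c(r)=\frac1r(1-\frac1r)^{r-1}$, with $c(1)=1$, so that $\beta(r)=1+c(r)$. ∎

The function $c$ is continuous. It is decreasing, since $(\ln c)'=\ln(1-1/r)$ for $r>1$. Moreover, $1/(er)\le c(r)\le1/r$ and $r\,c(r)\to1/e$ as $r\to\infty$. Hence

$$\frac1{2er}\le\ln\beta(r)\le\frac1r,\qquad \lim_{r\to\infty} r\ln\beta(r)=\frac1e. \tag{1}$$

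**Lemma 3.3** *For $k\ge1$ and $m=\lfloor rk\rfloor$,*

$$\frac1{4k(k+1)}\le\binom mk c(r)^k\le1. \tag{2}$$

*Consequently $\ell(n,r)=n\log\beta(r)\pm O(\log n)$, uniformly in $r$.*

**Proof.** For $r=1$, inequality (2) is trivial. Otherwise let $p=1/r$. Then $c(r)^k=p^k(1-p)^{rk-k}\le p^k(1-p)^{m-k}$. So $\binom mk c(r)^k$ is at most a binomial probability, which gives the upper bound.

For the lower bound, let $M=m+1$ and let $X$ be binomial with parameters $M$ and $k/M$. Its mean and its most likely value are both $k$. Markov's inequality gives $\Pr[X<2k]\ge1/2$, and so $\Pr[X=k]\ge1/(4k)$. Since $M/k>r$,

$$\binom Mk c(r)^k\ge\binom Mk c(M/k)^k=\Pr[X=k]\ge\frac1{4k}.$$

Together with $\binom Mk\le(k+1)\binom mk$, this proves (2).

It follows that $\binom nk c(r)^k\le Q_k\le\max\{1,\,4k(k+1)\binom nk c(r)^k\}$ for all $0\le k\le n$. As $\sum_k\binom nk c(r)^k=\beta(r)^n$, we get

$$\frac{\beta(r)^n}{n+1}\le\max_k Q_k\le4n(n+1)\,\beta(r)^n. \qquad ∎$$

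**Example 3.4** We have $\beta(1)=2$, $\beta(2)=5/4$ and $\beta(3)=31/27$. In particular $\ell(n,2)\approx0.322\,n$. We shall see that 2-approximating a definite unit PAP is equivalent to solving a stratified PAP with about a third as many hypotheses.

## 4 An Encoding: Exhaustive Search without Negation

Fix integers $1\le k\le m<n$ and identify $H$ with $\{1,\dots,n\}$. In this section we encode each string of $\lfloor\log Q(n,k,m)\rfloor$ bits by $k$ hypotheses. We then build a positive program that evaluates a given circuit on all strings whose encodings lie in a given set of at most $m$ hypotheses.

**The tree.** For $1\le i\le k$ let

$$p_i=\frac{m-i+1}{n-i+1},\qquad P_i=p_1\cdots p_i,\qquad \ell_i=\lfloor\log(1/P_i)\rfloor,\qquad w_i=2^{\ell_i}P_i ,$$

and let $\ell_0=0$ and $w_0=1$. Then $1/2<w_i\le1$, the $\ell_i$ are nondecreasing, and $\ell_k=\lfloor\log Q(n,k,m)\rfloor\le n$.

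Consider the tree with levels $0,\dots,k$ whose nodes at level $i$ are the strings in $\{0,1\}^{\ell_i}$. Nodes at different levels are regarded as distinct. The parent of a node at level $i$ is its prefix of length $\ell_{i-1}$. The number of children of a node at level $i-1$ is

$$2^{\ell_i-\ell_{i-1}}=\frac{w_i}{w_{i-1}\,p_i}\le2n. \tag{3}$$

**The labels.** Put

$$T=18nk^2,\qquad L=8T,\qquad t=2nkL .$$

Let $d$ be the least number of the form $2\cdot3^j$ with $d\ge2n$. Represent the field $\mathbb F=GF(2^d)$ by the irreducible polynomial $x^d+x^{d/2}+1$. We regard the nodes as distinct elements of $\mathbb F$, using $n$ bits for the level and $n$ bits for the padded string. We also read elements of $\mathbb F$ as integers in $[0,2^d)$.

Choose a uniformly random polynomial $g$ over $\mathbb F$ of degree less than $t$. Its values at any $t$ or fewer distinct points are independent and uniform.

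Each node $u$ at a level $i\ge1$ receives a label $\lambda_i(u)\in H$, from the top of the tree down. List in increasing order the $n-i+1$ hypotheses that label no proper ancestor of $u$, and number them from 0. Then $\lambda_i(u)$ is the one numbered $g(u)\bmod(n-i+1)$. Given $g$, circuits for all the maps $\lambda_i$ can be built in time polynomial in $n$.

For $Z\subseteq H$, let $A_i(Z)$ be the set of nodes at level $i$ such that all labels on the path from the root to the node belong to $Z$. Thus $A_0(Z)$ consists of the root. We call $Z$ *thin* if $|A_i(Z)|\le L$ for every $i$.

**Lemma 4.1** *With probability at least $1-2^{-n}$, every $Z\subseteq H$ with $|Z|\le m$ is thin.*

**Proof.** The sets $A_i(Z)$ grow with $Z$, so it suffices to consider $|Z|=m$. Fix such a $Z$. Let $\theta=1+1/k$ and $T_i=T\,w_i\,\theta^{2i}$. Then $T_i\le e^2T\le L$ and $|A_0(Z)|\le T_0$.

Consider the procedure that computes $A_1(Z),A_2(Z),\dots$ in turn, and stops with *failure* as soon as $|A_i(Z)|>T_i$. To compute $A_i(Z)$ it reads $g$ only at the children of nodes in $A_{i-1}(Z)$. By (3) it reads at most $2nkL=t$ values in all. Each complete run is therefore specified by the values of $g$ at no more than $t$ points, and has the same probability as under a completely random function. We may thus assume that all values of $g$ are independent.

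Condition on the values at levels less than $i$, and suppose that the procedure has not yet failed. Let $u$ be a child of a node in $A_{i-1}(Z)$. The proper ancestors of $u$ carry $i-1$ distinct labels, all in $Z$. Hence exactly $m-i+1$ of the $n-i+1$ labels available for $u$ are in $Z$. Each available label is chosen with probability at most

$$\frac1{n-i+1}+2^{-d}\le\frac{\theta}{n-i+1},$$

because $2^d\ge nk$. So these children enter $A_i(Z)$ independently, each with probability at most $\theta p_i$. By (3), the expectation of $|A_i(Z)|$ is at most

$$\mu=T_{i-1}\cdot\frac{w_i}{w_{i-1}p_i}\cdot\theta p_i=T\,w_i\,\theta^{2i-1}.$$

Note that $\mu\ge T/2$ and $T_i=(1+1/k)\mu$. The Chernoff bound gives

$$\Pr\big[\,|A_i(Z)|>T_i\,\big]\le e^{-\mu/(3k^2)}\le e^{-3n}.$$

Summing over the levels and the sets $Z$, the probability of any failure is at most $k\,2^ne^{-3n}\le2^{-n}$. ∎

The next lemma holds for every choice of $g$. A set $Z\subseteq H$ is presented to a circuit by the bits $z_h$, where $z_h=1$ iff $h\in Z$.

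**Lemma 4.2** *Given $g$ and a Boolean circuit $C$ with $\ell_k$ inputs, one can construct, in time polynomial in $n$ and $|C|$, a monotone circuit $F$ on $z_1,\dots,z_n$ such that:*

1. *if $C$ accepts some $u\in A_k(Z)$, then $F(Z)=1$;*
2. *if $Z$ is thin and $F(Z)=1$, then $C$ accepts some $u\in A_k(Z)$.*

**Proof.** Say that a gate *represents* a property of $Z$ if it has value 1 on every $Z$ with the property, and value 0 on every thin $Z$ without it.

Take a prime $q$ with $nL^2<q\le2nL^2$. For $s\in\mathbb Z_q$ and a bit string $u$, let $f_s(u)=\sum_j u_js^{j-1}\bmod q$. Two distinct strings of the same length, at most $n$, have the same value for fewer than $n$ choices of $s$. Therefore, if $Z$ is thin, then for each $i$ some $f_s$ is injective on $A_i(Z)$.

By induction on $i$ we construct monotone gates as follows, for all $s,a\in\mathbb Z_q$, $1\le j\le\ell_i$ and $b\in\{0,1\}$:

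- $E_i(s,a)$ represents "some $u\in A_i(Z)$ has $f_s(u)=a$";
- $E_i(s,a,j,b)$ represents "some $u\in A_i(Z)$ has $f_s(u)=a$ and $u_j=b$".

At level 0, the gate $E_0(s,a)$ is the constant 1 if $a=0$ and the constant 0 otherwise.

(Quantifying over a level). Suppose that the gates of level $i$ are available. Let $D(u,Z)$ be a circuit of AND gates, OR gates and constants whose inputs are the literals $u_j,\neg u_j$ for $j\le\ell_i$ and the unnegated variables $z_h$. Let $D_{s,a}$ be a copy of $D$ in which $u_j$ is replaced by $E_i(s,a,j,1)$ and $\neg u_j$ by $E_i(s,a,j,0)$. We claim that the monotone expression

$$\bigwedge_{s\in\mathbb Z_q}\ \bigvee_{a\in\mathbb Z_q}\big(E_i(s,a)\wedge D_{s,a}\big) \tag{4}$$

represents "$D(u,Z)=1$ for some $u\in A_i(Z)$".

Suppose first that such a $u$ exists. Given $s$, take $a=f_s(u)$. Then $E_i(s,a)=1$, and every literal true of $u$ has been replaced by a gate of value 1. Since $D$ is monotone in its input literals, $D_{s,a}=1$. Hence (4) is true.

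Conversely, suppose that $Z$ is thin and (4) is true. Choose $s$ such that $f_s$ is injective on $A_i(Z)$, and choose $a$ with $E_i(s,a)\wedge D_{s,a}=1$. As $Z$ is thin, each gate of level $i$ equals the truth value of the property it represents. So exactly one $u\in A_i(Z)$ has $f_s(u)=a$, and $E_i(s,a,j,b)=1$ iff $u_j=b$. Thus $D(u,Z)=D_{s,a}=1$, which proves the claim.

(Passing to the next level). Each gate of level $i+1$ must represent a property of the form "some $u'\in A_{i+1}(Z)$ satisfies $R$". Here $R$ is a polynomial-time condition that does not involve $Z$. The property holds iff some $u\in A_i(Z)$ satisfies

$$D(u,Z)=\bigvee_{y\in\{0,1\}^{\ell_{i+1}-\ell_i}}\ \bigvee_{h\in H}\Big(\big[R(uy)\text{ and }\lambda_{i+1}(uy)=h\big]\wedge z_h\Big).$$

Each bracket is a function of $u$ alone and has a circuit of polynomial size. By De Morgan's laws, its negations can be moved to the inputs $u_j$, at most doubling the number of gates. By (3), $D$ has polynomial size. It has the form required by the claim, so (4) supplies the new gate.

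(Output and size). Apply the claim at level $k$ to $C$, with its negations moved to the inputs. The resulting gate is the output of $F$, and it satisfies 1 and 2.

We used (4) $O(knq^2)$ times. Each use adds $O(q^2|D|)$ gates and refers to the existing gates $E_i$ without copying them. The total size and the construction time are therefore polynomial. ∎

**Theorem 4.3** (Encoding) *There is a randomized algorithm with the following behavior. It receives integers $1\le k\le m<n$ and a circuit $C$ with at most $\log Q(n,k,m)$ inputs. In time polynomial in $n$ and $|C|$, it outputs a consistent definite unit PAP $\mathcal P$ with $n$ hypotheses, a nonrecursive program and one observation, such that:*

1. *if $C$ is satisfiable, then $opt(\mathcal P)\le k$;*
2. *if $C$ is unsatisfiable, then $opt(\mathcal P)=m+1$ with probability at least $1-2^{-n}$.*

**Proof.** Add unused inputs to $C$ until it has $\ell_k$ of them. Choose $g$, construct $F$, and translate the monotone circuit

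$$F'=F\vee(z_1\wedge\dots\wedge z_{m+1})$$

into a positive program. The inputs are the hypotheses, and the output atom is the observation. The set $\{1,\dots,m+1\}$ is always admissible.

If $C(u)=1$, let $Z$ consist of the $k$ labels on the path to the leaf $u$. Then $u\in A_k(Z)$, so $Z$ is admissible by Lemma 4.2.

If $C$ is unsatisfiable and the event of Lemma 4.1 occurs, then Lemma 4.2 gives $F'(Z)=0$ whenever $|Z|\le m$. ∎

## 5 Computational Complexity

### 5.1 Preliminaries on Complexity Theory

Randomized algorithms must succeed with probability at least $2/3$. We use the randomized versions of the hypotheses introduced in [14], for formulas with $v$ variables:

- **Randomized ETH.** For some $\delta>0$, no randomized algorithm solves 3-SAT in time $O(2^{\delta v})$.
- **Randomized SETH.** For every $\delta>0$ there is a $j$ such that no randomized algorithm solves $j$-SAT in time $O(2^{(1-\delta)v})$.

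The reductions in Theorem 5.1 are randomized Turing reductions. They receive $n$ in unary and a rational $r\ge1$ in binary, together with the instance, and run in time polynomial in this input. Note that $\ell(n,r)$ can be computed within this time.

### 5.2 Complexity Results

**Theorem 5.1** (Equivalence) *The following tasks reduce to one another in randomized polynomial time, uniformly in $n$ and $r$:*

*(i) computing an $r$-approximate solution of a consistent definite unit PAP with $n$ hypotheses;*

*(ii) computing an optimal solution of a stratified PAP with $\ell(n,r)$ hypotheses, or reporting that it is inconsistent;*

*(iii) deciding satisfiability of a Boolean circuit with $\ell(n,r)$ inputs.*

**Proof.** Write $\ell=\ell(n,r)$. By Section 2.2, a circuit is satisfiable iff the corresponding stratified PAP is consistent. Conversely, for a stratified PAP, the condition "$S$ is admissible and $\gamma(S)\le B$" is computed by a polynomial-size circuit with one input per hypothesis. After scaling the penalties to integers, we find the optimum by binary search on $B$, and then an optimal solution by fixing the inputs one at a time. So (ii) and (iii) are equivalent.

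(Hardness). We reduce (iii) to (i). The case $\ell=0$ is trivial. Otherwise choose $k$ maximizing $Q_k$. Since $Q_k>1$, we have $k\ge1$ and $m_k=\lfloor rk\rfloor<n$. Apply Theorem 4.3 with $m=m_k$, and ask for an $r$-approximate solution.

If the circuit is satisfiable, this solution has at most $\lfloor rk\rfloor=m$ elements. If not, then with probability at least $1-2^{-n}$ no admissible set is that small. Repetition makes the error as small as needed.

(Membership). We reduce (i) to (iii). For each $k=0,\dots,n$ proceed as follows. Let $M=\binom n{m_k}$, and choose $a,b$ uniformly in the field $\mathbb F$ of Section 4. Regard each $y\in\{0,1\}^\ell$ as an element of $\mathbb F$. Read $ay+b$ as an integer, and let $Z_y$ be the $m_k$-subset of $H$ whose lexicographic rank is this integer modulo $M$. The condition "$Z_y$ is admissible" is computed by a polynomial-size circuit with input $y$. Use (iii) to find a satisfying $y$, if there is one. At the end, return the smallest admissible set found, or $H$ if none was found.

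Let $S$ be optimal and consider $k=|S|$. Any $Z_y\supseteq S$ is admissible and has at most $rk$ elements. Each $m_k$-set equals $Z_y$ with probability at least $1/(2M)$, so $\Pr[Z_y\supseteq S]\ge1/(2Q_k)$. The number $X$ of strings $y$ with $Z_y\supseteq S$ thus has mean $\mu\ge2^\ell/(2Q_k)\ge1/4$. The sets $Z_y$ are pairwise independent, whence

$$\Pr[X>0]\ge\frac{\mu^2}{\mathbb E[X^2]}\ge\frac{\mu}{1+\mu}\ge\frac15 .$$

A constant number of repetitions completes the reduction. ∎

In particular, definite unit PAPs can be $r$-approximated in time $\beta(r)^n$ times a polynomial. Arbitrary penalties cost little more. For fixed $r$ this is due to Esmer et al. [10]. We include a proof, based on grouping similar penalties, because we also need growing $r$.

**Proposition 5.2** *For every $\varepsilon>0$ there is a randomized algorithm that, given a rational $r\ge1$ and a consistent definite PAP with $n$ hypotheses, finds an $r$-approximate solution in time $\beta(r)^{(1+\varepsilon)n}$ times a polynomial in the input length. The polynomial depends only on $\varepsilon$.*

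**Proof.** Let $\rho=\max\{1,r/(1+2\delta)\}$ for a small rational $\delta>0$. By continuity and the limit in (1), $\ln\ln\beta(r)$ is a uniformly continuous function of $\ln r$. So we can choose $\delta$, depending only on $\varepsilon$, such that $\beta(\rho)^{1+\delta}\le\beta(r)^{1+\varepsilon}$. If $\rho=1$, exhaustive search is fast enough. Assume $\rho>1$.

First consider a nonempty set $G$ of $\nu$ hypotheses. Put $x=\nu/\rho$, and define $m_k$ and $Q_k$ with $\nu,\rho$ in place of $n,r$. Let $W=\sum_{k=0}^{\lceil x\rceil}Q_k$. Choose $k\le\lceil x\rceil$ with probability $Q_k/W$, and then a uniform $m_k$-subset $Z$ of $G$. For every $S\subseteq G$,

$$\Pr\big[S\subseteq Z\text{ and }|Z|\le\rho|S|\big]\ge1/W .$$

To see this, consider $k=\min\{|S|,\lceil x\rceil\}$, and note that $k=\lceil x\rceil$ gives $Z=G$. The first and last terms of $W$ equal 1. Applying (2) to the others gives

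$$W\le2+4x(x+1)\beta(\rho)^\nu\le K\,\beta(\rho)^{(1+\delta)\nu}.$$

Here $K$ depends only on $\delta$, because $\beta(\rho)^{\delta\nu}\ge e^{\delta x/(2e)}$ by (1). Sampling with fair coins loses at most a factor 2, which we absorb in $K$.

Now let $S$ be an optimal solution. We test the empty set separately, and otherwise try all $n$ candidates for the largest penalty $B$ in $S$. Discard the hypotheses of penalty above $B$. Include all those of penalty at most $\delta B/n$, at a total cost of at most $\delta\gamma(S)$. Split the others into $J=O_\delta(\log n)$ groups, within each of which penalties differ by a factor of at most $1+\delta$. Sample independently in each group as above.

With probability at least $K^{-J}\beta(\rho)^{-(1+\delta)n}$, the resulting set contains $S$ and costs at most

$$\big((1+\delta)\rho+\delta\big)\gamma(S)\le r\,\gamma(S).$$

Since $K^J$ is polynomial in $n$, it suffices to repeat the experiment and keep the cheapest admissible set. ∎

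We next show that the exponent cannot be improved, whether the ratio is constant or growing.

**Theorem 5.3** (Exponential time) *Assume randomized SETH. Let $r(n)\ge1$ be nondecreasing, rational-valued and computable in time polynomial in $n$, with $r(n)=o(n/\log n)$. Then for no $\varepsilon>0$ does a randomized algorithm compute $r(n)$-approximate solutions of definite unit PAPs with $n$ hypotheses in time*

$$\beta(r(n))^{(1-\varepsilon)n}\,|\mathcal P|^{O(1)} .$$

*This holds even for nonrecursive programs with one observation.*

**Proof.** Suppose that such an algorithm exists, with $\varepsilon<1$. Let $b(n)=n\log\beta(r(n))$. By (1), $b(n)/\log n\to\infty$. Since $r$ is nondecreasing, and $\beta$ is decreasing and at most 2, we also have $b(n)\le b(n-1)+1$.

Given a circuit $C$ with $v$ inputs, find the least $n$ with $\ell(n,r(n))\ge v$. It exists by Lemma 3.3, and $n\ge v$. By minimality and Lemma 3.3,

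$$b(n)\le b(n-1)+1\le v+O(\log n).$$

As $\log n=o(b(n))$, it follows that $b(n)\le(1+o(1))v$ and $n=2^{o(v)}$.

Apply the hardness reduction of Theorem 5.1 and run the supposed algorithm. This decides satisfiability of $C$, with bounded error, in time

$$2^{(1-\varepsilon)b(n)}\,(n|C|)^{O(1)}\le2^{(1-\varepsilon+o(1))v}\,|C|^{O(1)} .$$

The bound applies to $j$-CNF formulas for every $j$, contradicting randomized SETH. ∎

The proof uses SETH only for general circuits, which is a weaker assumption than SETH itself.

**Theorem 5.4** (Polynomial time) *For every constant $a>0$, definite PAPs with $n\ge2$ hypotheses can be approximated within $\max\{1,n/(a\log n)\}$ in randomized polynomial time. Assuming randomized ETH, no randomized polynomial-time algorithm achieves a ratio $o(n/\log n)$, even for unit penalties, nonrecursive programs and one observation.*

**Proof.** (Membership). Apply Proposition 5.2 with a rational $r\ge1$ lying between half the stated ratio and the stated ratio. By (1), $\beta(r)^n\le e^{n/r}=n^{O(a)}$.

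(Hardness). Suppose that such an algorithm exists, and fix an integer $a\ge1$. Given a 3-CNF formula with $v$ variables, where $v$ is large, put

$$n=2^{\lceil v/a\rceil},\qquad k=v,\qquad m=n/2 .$$

Then $k\le m$ and $Q(n,k,m)\ge2^v$, so Theorem 4.3 applies. The optima in its two cases differ by a factor of at least

$$\frac{m+1}{k}>\frac n{2a\log n}.$$

For large $v$ this exceeds the ratio of the algorithm, which therefore decides satisfiability with bounded error. The total time is $(nv)^{O(1)}=2^{O(v/a)}$, where the constant in the exponent does not depend on $a$. Taking $a$ large contradicts randomized ETH. ∎

Finally, one negation removes the whole advantage of approximation. This needs only the case $k=m$ of Theorem 4.3, which also follows from Berkowitz's simulation of negation for slice functions [2].

**Proposition 5.5** *Assume randomized SETH, and let $\varepsilon>0$. No randomized algorithm finds an admissible set of a consistent stratified unit PAP with $n$ hypotheses in time $2^{(1-\varepsilon)n}|\mathcal P|^{O(1)}$. This holds even if negation occurs just once, either in the observations or in the program.*

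**Proof.** Given a circuit with $v$ inputs, choose $n=v+O(\log v)$ with $\binom n{\lfloor n/2\rfloor}\ge2^v$. Apply Theorem 4.3 with $k=m=\lfloor n/2\rfloor$, and let $goal$ be its observation. Add the rules of a polynomial-size monotone counting circuit that derives a new atom $big$ iff more than $k$ hypotheses are assumed.

Observe $goal$ and $\neg big$. Alternatively, add the rule $ok\leftarrow goal,\neg big$ and observe only $ok$. Except with probability $2^{-n}$, the resulting problem is consistent iff the circuit is satisfiable. Running the supposed algorithm up to its time bound and checking its output would therefore refute randomized SETH. ∎

Approximate solutions are admissible, so this bound holds for every ratio. It is matched by testing all $2^n$ sets of hypotheses.

## 6 A Further Example

The lower bounds do not depend on the freedom to choose the program.

**Example 6.1 (Strategic Companies).** Consider the following problem from [13], in the formulation of [17]. Some companies are for sale, and we must buy enough of them to control producers of certain goods. The hypotheses are the atoms $bought(x)$ for the $n$ companies for sale, and the observations are $produced$ atoms. Apart from facts describing the market, the program is fixed:

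$$
\begin{aligned}
produced(X)&\leftarrow producedBy(X,Y),\ controlled(Y).\\
controlled(X)&\leftarrow bought(X).\\
controlled(X)&\leftarrow share(X,Y,N),\ controlled(Y),\ N>50.\\
controlled(X)&\leftarrow share(X,Y,N),\ share(X,Z,M),\ controlled(Y),\\
&\qquad controlled(Z),\ M+N>50,\ Y\ne Z.
\end{aligned}
$$

Once the built-in comparisons are evaluated, its ground version is positive and has polynomial size.

Let $2\le k\le m<n$, and take the circuit $F'$ of Theorem 4.3 with $n-1,k-1,m-1$ in place of $n,k,m$. It rejects the empty set, which is always thin, and it accepts the full set. So we may simplify it until it has no constants and every gate has two distinct inputs.

Create a company for each input and each gate, and one further company $\top$. Only $\top$ and the $n-1$ input companies are for sale, each at price 1. The two inputs of an AND gate own 50% of it each. The two inputs of an OR gate own 33% of it each, and $\top$ owns the remaining 34%. Two goods are required. One is produced only by $\top$, and the other only by the output company.

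Every solution must buy $\top$. Once it is bought, the company of a gate is controlled exactly when the gate evaluates to 1. Hence the optimum is at most $k$ in the satisfiable case. In the unsatisfiable case it is $m+1$, with probability at least $1-2^{1-n}$.

Finally,

$$Q(n-1,k-1,m-1)=\frac mn\,Q(n,k,m)\ge\frac{Q(n,k,m)}n .$$

So at most $\lceil\log n\rceil$ inputs of the given circuit are lost, and we can enumerate their values at polynomial cost. The proofs of Theorems 5.3 and 5.4 have $k\ge2$ for large $v$; in the first, this is because $Q_1\le n=2^{o(v)}$. Both lower bounds therefore hold for this fixed program, under the same assumptions. For instance, under randomized SETH, $1.25$ is the optimal base for finding a purchase that costs at most twice the minimum. □

## 7 Conclusion

We have determined the rate at which negation can be traded for approximation. Under randomized polynomial-time reductions, $r$-approximation of definite unit problems with $n$ hypotheses is equivalent to exact stratified abduction with $n\log\beta(r)\pm O(\log n)$ hypotheses. Under randomized SETH, it follows that reading a positive program gives no better base than testing sets of hypotheses, and that negation raises the base from $\beta(r)$ to 2 for every fixed $r>1$. Under randomized ETH, the polynomial-time threshold for definite problems is $n/\log n$.

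Two questions remain. Our hardness reduction uses randomness only to choose the labels of Lemma 4.1, and an explicit labeling with polynomial $L$ would make it deterministic. Also, the depth of our programs grows with the instance. We do not know whether $\beta(r)$ remains the optimal base for programs of a fixed depth.
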